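# A Converse Small-Gain Theory for Event-Triggered Network Systems with Frequency-Domain Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustness of event-triggered control is usually certified by discarding the sampler and keeping only the inequality it enforces. We show that this relaxation loses nothing for a general class of networks. The agents are linear, the graph is arbitrary, and every broadcast output carries an unfiltered additive linear time-invariant (LTI) uncertainty. The holds are of zero order. The thresholds are static, contain a positive decaying offset, and depend on the agent's own broadcast value with slope between zero and one. On every finite horizon and for every ball of rational uncertainties, we prove that the event-triggered trajectories are dense among all trajectories obeying the triggering inequalities. The two systems therefore have the same uniform robustness margin and the same worst-case $\mathcal L_2$ performance. Suppose, in addition, that the nominal network reaches consensus under continuous communication. Then the margin is positive if and only if an explicit switched linear system is well posed and exponentially stable. For isotropic agents of sufficiently high dimension, a scaled small-gain test is necessary and sufficient, apart from its boundary case. For scalar integrators, deciding whether the margin is positive is co-NP-hard.

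## I. Introduction

In event-triggered control, a measurement is transmitted only when it differs enough from the last transmitted value [3]. The idea is widely used in network systems, where each agent decides locally when to broadcast [4], [5]. Since agent models are never exact, one needs to know how much unmodeled dynamics such a network tolerates. Under continuous communication, this question belongs to $H_\infty$ theory [6], [7].

Zhang, Lv, and Li [1] brought event-triggered networks within reach of that theory. They viewed the sampling error as the output of a finite-gain operator and obtained sufficient conditions for robust consensus of integrators. Zhang and Li [2] treated general linear plants and triggers described by integral quadratic constraints. Theorem 2 of [2] is worded as an equivalence, but its argument is the small-gain theorem, which gives sufficiency. Nonlinear small-gain designs [8], [9] also give sufficient conditions.

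The classical small-gain theorem has a converse: when the test fails, an admissible uncertainty destabilizes the loop [6]. Converses are known for balls of time-varying operators [10], [11], for mixed time-varying and LTI uncertainties [12], and for periodic sampling [13], [14]. They do not apply to an event-triggered sampler, which is one fixed nonlinear map. Its output is piecewise constant, its error is reset at each event, and it never fires early. A small-gain argument ignores these facts, so its failure might say nothing about the actual network.

In this paper, we show that these facts give no protection against $H_\infty$-bounded uncertainty. We consider linear networks with zero-order holds, static thresholds of the type used in [1], and unfiltered additive uncertainty on every broadcast output. Assumption 1 below is in force throughout. Items 2–4 also assume nominal consensus under continuous communication (Assumption 2).

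1. From a generic initial state, an arbitrarily small LTI perturbation makes the network approximate, over a finite horizon, any trajectory that strictly obeys the triggering inequalities. Hence the relaxation is lossless for uniform robust stability and performance (Theorems 1 and 2).
2. The robustness margin is positive exactly when an associated switched system is well posed and exponentially stable (Theorem 3).
3. A periodic growing mode of the relaxation yields a single LTI uncertainty, possibly irrational, under which the actual network diverges (Theorem 4).
4. For $N$ agents, each made of $p\ge 2N\lfloor\sqrt{2N+1}\rfloor$ identical copies of a linear system, a scaled small-gain test is exact outside its boundary case (Theorem 5). For the scalar network of [1] this test is not exact, and positivity of the margin is co-NP-hard to decide (Theorem 6).

The effect of small-amplitude noise on hybrid and event-triggered systems is studied in [15], [16]. Our mechanism is different. A system with small $H_\infty$ norm can answer a step with a tall, narrow excursion. Such an excursion can lead the sampler through a burst of events and leave it holding almost any admissible value.

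Section II collects preliminaries. Section III proves that the relaxation is lossless. Sections IV and V give the time-domain and frequency-domain conditions. Section VI contains examples, and Section VII concludes.

*Notations:* $|\cdot|$ is the Euclidean or spectral norm. The norms of $\mathcal L_2[0,\infty)$ and $\mathcal L_2[0,T]$ are $\|\cdot\|_2$ and $\|\cdot\|_{2,T}$, and $\|\Delta\|_\infty$ is the $\mathcal L_2$ gain. $\mathcal F$ is the Fourier transform and $\mathbf 1$ is the all-ones vector. Piecewise continuous signals are taken right-continuous. The letter $c$ denotes positive constants that may change from line to line.

## II. Mathematical Preliminaries

### A. Convolution Operators

Let $\mathcal K$ be the set of block diagonal operators $\Delta u=g*u$ with $\|\Delta\|_\infty<\infty$ and real kernel $g\in C^1[0,\infty)$. Let $\mathcal W\subset\mathcal K$ consist of those with $g,\dot g\in\mathcal L_1$. Let $\mathcal R\subset\mathcal W$ consist of the strictly proper, stable, rational ones, and put $\mathcal R_\eta=\{\Delta\in\mathcal R:\|\Delta\|_\infty<\eta\}$.

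The first lemma is an instance of simultaneous approximation and interpolation [17].

**Lemma 1.** A block diagonal kernel $g\in C_c^\infty(0,\infty)$ can be approximated, both uniformly and in $\mathcal L_1$, by kernels from $\mathcal R$ that agree with $g$ on any given finite family of continuous linear functionals on $\mathcal L_1$.

*Proof.* Approximate $e^tg(t)$ uniformly by polynomials in $e^{-t}$. This gives the approximation without constraints, and shows that the kernels of $\mathcal R$ are dense in $\mathcal L_1$. The functionals therefore map these kernels onto their whole finite-dimensional joint range. So the constraints can be restored by adding a small combination of finitely many fixed kernels from $\mathcal R$. ∎

For a smooth, compactly supported, vector-valued $h$, define
$$\langle h\rangle=\sup_\omega|\mathcal F\dot h(\omega)|.$$
This is the gain of the system with step response $h$. It is subadditive, is at most $\int|\dot h|$, and is unchanged by translating or compressing time.

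**Lemma 2.** Let $u$ be right-continuous on $[0,T]$ with $u(0)\neq0$. Suppose its variation is at most $|u(0)|/4$ on $[0,t_0]$, where $t_0>0$, and at most $V$ on $[0,T]$. For every $T_0\ge0$ and $h\in C_c^\infty(T_0,T)$, there is a kernel $\tilde g\in C_c^\infty(T_0,\infty)$ with $\tilde g*u=h$ on $[0,T]$ and with gain at most $c\langle h\rangle$. The constant $c$ depends only on $|u(0)|,t_0,V,T$.

*Proof.* Put $b=u(0)/|u(0)|^2$. Then $b^Tu(t)=1+\pi((0,t])$ for a signed measure $\pi$ on $(0,T]$. Choose $\lambda>0$ with $e^{-\lambda t_0}V\le|u(0)|/4$, so that $\int e^{-\lambda t}d|\pi|\le1/2$. Let $\kappa$ be the restriction of $\sum_{n\ge0}(-\pi)^{*n}$ to $[0,T]$. Its total variation is at most $2e^{\lambda T}$, and $\kappa*(b^Tu)=1$ on $[0,T]$. Take $\tilde g=(\dot h*\kappa)b^T$. ∎

### B. Tree-Like Loops

Map the vertices of a finite tree to points of a Euclidean space, and its edges to the corresponding segments. The image of a closed walk in the tree is called a *tree-like loop*. Every closed polygonal path on a line is tree-like. Inserting a tree-like loop at a point of another one gives a tree-like loop.

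The next lemma is in the spirit of the Bohr–Pál theorem, where a change of time improves Fourier coefficients; see [18].

**Lemma 3.** For every tree-like loop based at $0$ and every $\epsilon>0$, there is $h\in C_c^\infty(0,1)$ with $\langle h\rangle<\epsilon$ that runs through the segments of the loop in order, monotonically on each.

*Proof.* Let $\phi$ be smooth, even, compactly supported, nonincreasing on $[0,\infty)$, and equal to $1$ near $0$. Then $\psi_n(t)=n^{-1}\sum_{k=1}^n\phi(2^kt)$ has the same properties. Since $|\mathcal F\dot\phi(\omega)|\le c\min\{|\omega|,|\omega|^{-1}\}$,
$$\langle\psi_n\rangle\le\frac1n\sup_\omega\sum_{k=1}^n|\mathcal F\dot\phi(2^{-k}\omega)|\le\frac{4c}{n}.$$

We use induction on the length of the walk, the empty walk being trivial. If the walk revisits its starting vertex before its end, parametrize the two parts with $\epsilon/2$ each and place them in successive intervals.

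Otherwise the walk begins and ends with the same edge, whose image is a segment $[0,b]$. A shorter closed walk lies in between. Translate that walk by $-b$, parametrize it with $\epsilon/2$, and compress it into the interval where $\psi_n=1$. Add $b\psi_n$, with $n$ so large that $|b|\langle\psi_n\rangle<\epsilon/2$, and rescale time to $(0,1)$. ∎

### C. Two Finite-Dimensional Facts

The following proof uses the covering argument familiar from iterated function systems [19].

**Lemma 4.** Let $0<\sigma<1$ and $S_\pm(a)=a\pm\sigma\sqrt{1+a^2}$. The images of any real number under finite compositions of $S_+$ and $S_-$ are dense in $\mathbb R$.

*Proof.* Both maps are increasing, and direct calculation gives
$$(1+a^2)S_\pm'(a)^2=1-\sigma^2+S_\pm(a)^2 .$$
In the metric $|\operatorname{arsinh}a-\operatorname{arsinh}a'|$, their local stretch factor is therefore $(1-\sigma^2/(1+S_\pm^2))^{1/2}$. They are nonexpansive on $\mathbb R$ and uniform contractions on each compact interval.

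Given a starting point and a target, choose $I=[-R,R]$ containing both, with $S_+(-R)\le0$. Then $I\subset S_+(I)\cup S_-(I)$. Taking preimages gives, for each $n$, an orbit of length $n$ in $I$ that ends at the target. Apply the same maps to the starting point. The two orbits stay within distance $\operatorname{diam}I$, so they lie in a compact interval independent of $n$. Their final distance thus tends to zero as $n\to\infty$. ∎

**Lemma 5** (see [20]). Given a Hermitian $X\succeq0$ and $q$ real linear functionals, there is $X'\succeq0$ with the same values of the functionals and $(\operatorname{rank}X')^2\le q$.

*Proof.* If $(\operatorname{rank}X)^2>q$, some nonzero Hermitian matrix supported on the range of $X$ is annihilated by all the functionals. Move along it, in a suitable direction, until the rank drops. Repeat. ∎

## III. The Event-Triggered Network and Its Relaxation

### A. Problem Formulation

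Stack the states of $N$ agents and their controllers in $x$, and consider
$$
\begin{aligned}
\dot x&=Ax+Bv+r, & y&=Cx+d,\\
u&=Fx+Gv, & z&=Hx+Jv,\\
d_i&=\Delta_iu_i, & x(0)&=x_0 .
\end{aligned}\tag{1}
$$
The signals $y,v,d,u,z$ have one block per agent, and the blocks may be vectors. Here $y_i$ is the output of agent $i$, $v_i$ is its last broadcast value, and $r$ is a piecewise continuous external input. The uncertainty $\Delta=\operatorname{diag}(\Delta_i)\in\mathcal K$ starts at rest. With $e=v-y$ and $\mu,\nu>0$, the triggering functions are
$$f_i=|e_i|^2-|z_i|^2-\mu e^{-\nu t}.\tag{2}$$

Initially $v(0)=y(0)$, and $v$ is constant between events. Whenever $f_i\ge0$, agent $i$ sets $v_i=y_i$. This is repeated at the same instant until all $f_i<0$. An agent that has updated has $f_i<0$, so at most $N$ rounds occur.

This rule defines a unique *event-triggered trajectory* on $[0,\infty)$, without Zeno behavior. Indeed, $y$ is the sum of a fixed continuous signal and a convolution of $v$ with a continuous kernel. Since $|v_i(t)|\le\max_{s\le t}|y_i(s)|$, Gronwall's inequality bounds all signals on bounded intervals. There $y$ is Lipschitz, because $\dot d=g(0)u+\dot g*u$. Between two events of agent $i$ in $[0,T]$, its output moves by at least $(\mu e^{-\nu T})^{1/2}$, so events cannot accumulate.

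Write $H_i,J_i$ for block rows, and $J_{ii}$ for the block of $J$ from $v_i$ to $z_i$.

**Assumption 1.** For every $i$, $0\prec J_{ii}^TJ_{ii}\prec I$, and the $i$-th block row of $F+GC$ is nonzero.

We call $x_0$ *generic* if every block of $u(0)=(F+GC)x_0$ is nonzero. This excludes finitely many proper subspaces.

The additively perturbed network of [1], on a connected undirected graph with weights $a_{ij}$ and Laplacian $L$, is the case
$$A=0,\quad C=I,\quad B=G=-\beta L,\quad F=0,\quad H=0,\quad |J_iv|^2=\alpha\sum_ja_{ij}|v_i-v_j|^2,\tag{3}$$
with $\alpha,\beta>0$. Assumption 1 then reads $\alpha L_{ii}<1$. This follows from the condition $2\alpha\lambda_{\max}(L)<1$ imposed in [1].

**Definition 1.** A *relaxed trajectory* is a solution of (1) with an arbitrary piecewise continuous $v$ such that all $f_i\le0$. It is *strict* on an interval if $\sup f_i<0$ there for every $i$.

Every event-triggered trajectory is relaxed. Our aim is an approximate converse.

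### B. Steering the Sampler

First freeze $x$ and $t$, and regard $y$ as freely movable. Put $m=\mu e^{-\nu t}$ and
$$\rho_i(v)=(|H_ix+J_iv|^2+m)^{1/2},\qquad Q(v)=\{y:|y_i-v_i|<\rho_i(v)\text{ for all }i\}.$$
The frozen sampler holds $v$ as long as $y$ stays in the convex set $Q(v)$.

**Lemma 6.** Let Assumption 1 hold, $y^*\in Q(v^-)\cap Q(v^+)$, and $\delta>0$. There is a tree-like loop based at $y^*$ that takes the frozen sampler, through finitely many events, from $v^-$ to a value $v$ with $\max_i|v_i-v_i^+|<\delta$. At each event, one output $y_i$ reaches its threshold sphere along a radius, and all other $f_j$ are negative both before and after the update.

*Proof.* Decrease $\delta$ so that $\delta<\sqrt m/2$, and so that $y^*\in Q(v)$ whenever $\max_i|v_i-v_i^+|<\delta$.

We first construct a *resetting loop*. Suppose the output is at $q$ and $|v_j-q_j|<\sqrt m$ for all $j$. Fix $i$ and write $v_i=q_i+\lambda b$ with $|b|=1$. When only $v_i$ varies along this line,
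$$\rho_i^2=\sigma^2(\lambda-\lambda_0)^2+c_0^2,\qquad \sigma=|J_{ii}b|\in(0,1),\quad c_0\ge\sqrt m .$$
Move $y_i$ along the line until it meets the threshold, on the side of our choice. The event replaces $\lambda$ by $\lambda\pm\rho_i$. In the coordinate $a=\sigma(\lambda-\lambda_0)/c_0$, this is the map $S_\pm$.

By Lemma 4, finitely many such moves give $|\lambda|<\delta$. Then return $y_i$ to $q_i$, which causes no event. No other agent fires, since its error stays below $\sqrt m\le\rho_j$. The loop lies on a line, so it is tree-like.

Now move the output straight from $y^*$ to $v^-$. No event occurs, and all errors become zero. Next go straight back to $y^*$ and then straight to $v^+$, in steps shorter than $\sqrt m/2$. After each step, run a resetting loop for every agent. During the steps all errors stay below $\sqrt m$, so events occur only within resetting loops.

At the end, the held value $v$ satisfies $\max_i|v_i-v_i^+|<\delta$. Both $v^+$ and $y^*$ lie in $Q(v)$, so the output can return straight to $y^*$ without an event. The whole path consists of two retraced segments with resetting loops inserted, and is tree-like. ∎

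### C. Losslessness of the Relaxation

**Theorem 1.** Let Assumption 1 hold. Fix $\Delta\in\mathcal W$, a generic $x_0$, an input $r$, and $0\le T_0<T$. Let $v$ be a relaxed trajectory that equals the event-triggered one on $[0,T_0)$ and is strict on $[T_0,T]$.

For every $\varepsilon>0$, there is a block diagonal $\tilde\Delta$ with kernel in $C_c^\infty(T_0,\infty)$ such that
$$\|\tilde\Delta\|_\infty<\varepsilon,\qquad\|\tilde v-v\|_{2,T}<\varepsilon ,$$
where $\tilde v$ is the event-triggered trajectory for $\Delta+\tilde\Delta$ and the same $x_0,r$. If $T_0=0$, one may instead take $\tilde\Delta\in\mathcal R$.

*Proof.* **Step 1: A staircase trajectory.** Put $t_k=T_0+k(T-T_0)/n$. Let $v^0$ be the value held by the event-triggered trajectory at $T_0$, after any updates. For this value all $f_i(T_0)<0$. Put $v^k=v(t_k)$ for $1\le k<n$. Define $\bar v=v$ before $T_0$ and $\bar v=v^k$ on $[t_k,t_{k+1})$, with the last interval closed.

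As $n\to\infty$, we have $\bar v\to v$ in $\mathcal L_2[0,T]$. Hence the corresponding $\bar x,\bar y$ converge uniformly to $x,y$. By uniform continuity, $f_i$ along $\bar v$ on $[t_k,t_{k+1})$ differs by $o(1)$, uniformly in $k$, from its value at $(t_k,x(t_k),y(t_k),v^k)$. Fix $n$ so large that $\bar v$ is strict on $[T_0,T]$ and $\|\bar v-v\|_{2,T}<\varepsilon$.

Both properties survive small changes of $v^1,\dots,v^{n-1}$. For $k=1,\dots,n-1$ in turn, apply Lemma 6 with
$$x=\bar x(t_k),\quad t=t_k,\quad y^*=\bar y(t_k),\quad v^-=v^{k-1},\quad v^+=v^k,$$
and replace $v^k$ by the value reached. By causality, this does not affect the data of the loops already chosen. The $k$-th loop now takes the frozen sampler exactly from $v^{k-1}$ to $v^k$.

**Step 2: An exact schedule of events.** Fix $\epsilon'>0$. By Lemma 3, parametrize the $k$-th loop as $\bar y(t_k)+h^k(\theta)$, $0\le\theta\le1$, with $\langle h^k\rangle<\epsilon'$. Its events occur at phases $0<\theta_{k1}<\theta_{k2}<\dots<1$. Event $(k,l)$ moves the held value of one agent $i=i(k,l)$ in a unit direction $b_{kl}$.

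Choose smooth cutoffs $\chi_{kl}\ge0$, equal to $1$ near $\theta_{kl}$, whose supports in $(0,1)$ are small and, for each $k$, disjoint. To block $i$ of $h^k$, add a small positive multiple of $(\theta-\theta_{kl})\chi_{kl}(\theta)b_{kl}$. Just before the event, $y_i-v_i$ is a positive multiple of $b_{kl}$ with nondecreasing length. The added term therefore leaves the events unchanged and makes the left derivative of the frozen $f_i$ at $\theta_{kl}$ positive. We still have $\langle h^k\rangle<\epsilon'$.

For small $\ell>0$, put $t_{kl}=t_k+\ell\theta_{kl}$. Define $\tilde v=\bar v$ before $t_1$. Afterwards keep $\tilde v$ constant, except that at $t_{kl}$ its block $i=i(k,l)$ jumps by
$$b_{kl}\big(|\tilde z_i(t_{kl}^-)|^2+\mu e^{-\nu t_{kl}}\big)^{1/2}.$$
Here $\tilde x,\tilde u,\tilde z$ are generated from $\tilde v$ by (1), so the definition is recursive.

By induction over the finitely many jumps, the values of $\tilde v$ converge to those of the frozen samplers as $\ell\to0$. Thus $\tilde v$ stays bounded and tends to $\bar v$ in $\mathcal L_2[0,T]$. The signals $\tilde x$ and $y^\ell=C\tilde x+\Delta\tilde u$ tend uniformly to $\bar x$ and $\bar y$, with bounded Lipschitz constants. In particular,
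$$c_{kl}:=\tilde v_i(t_{kl})-y^\ell_i(t_{kl})-h_i^k(\theta_{kl})\to0 .$$
Let $h^{k,\ell}$ be $h^k$ with $c_{kl}\chi_{kl}$ added to block $i(k,l)$ for each $l$. Define
$$h(t)=\sum_kh^{k,\ell}\big((t-t_k)/\ell\big),\qquad\tilde y=y^\ell+h .$$
For small $\ell$ we have $\langle h\rangle<n\epsilon'$. Evaluate $f_i$ along $(\tilde x,\tilde y,\tilde v)$. By construction,
$$\tilde v_i(t)=\tilde y_i(t)\quad\text{and}\quad f_i(t^-)=0\tag{4}$$
at every jump of $\tilde v_i$ after $T_0$.

Let $t_i^+(t)$ be the first jump of $\tilde v_i$ strictly after $t$, or $\infty$ if there is none. We claim that for each small $\ell$ there is $c>0$ with
$$f_i(t)\le-c\min\{1,\,t_i^+(t)-t\},\qquad T_0\le t\le T .\tag{5}$$
Outside the windows $[t_k,t_k+\ell]$, this follows from the strictness of $\bar v$.

Inside a window, use the variable $\theta$ and split $[0,1]$ at the event phases. On each closed piece, with one-sided values at its ends, the difference between $f_i$ and its frozen counterpart tends to zero together with its Lipschitz constant. This holds because $\tilde x$, $y^\ell$, and $t$ have Lipschitz constants $O(\ell)$ in $\theta$, the held values converge, and $c_{kl}\to0$.

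If the piece does not end with an event of agent $i$, the frozen $f_i$ is negative on all of it. If it does, both functions vanish at the right end $\theta_{kl}$. The frozen one is negative before that point and has a positive left derivative there, so it is at most $-c'(\theta_{kl}-\theta)$ for some $c'>0$. In both cases (5) follows.

**Step 3: Realization by an LTI perturbation.** On $[0,t_1)$, the signal $\tilde u$ does not depend on $\epsilon'$ or $\ell$. It is Lipschitz near $0$, and $\tilde u_i(0)\ne0$ for all $i$. For all sufficiently small $\ell$, its variation on $[0,T]$ is bounded by a number $V$ fixed by Step 1. Indeed, its jumps converge to the frozen jumps, which do not depend on the parametrization, and $\int|\dot{\tilde x}|\to\int|\dot{\bar x}|$.

Applying Lemma 2 to each agent gives $\tilde\Delta$ with
$$\tilde\Delta\tilde u=h\ \text{ on }[0,T],\qquad\|\tilde\Delta\|_\infty\le c_1n\epsilon',$$
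where $c_1$ is independent of $\epsilon'$ and $\ell$. Choose $\epsilon'<\varepsilon/(c_1n)$, and then choose $\ell$ small.

Now $\tilde y=C\tilde x+(\Delta+\tilde\Delta)\tilde u$. Up to time $T_0$ the event-triggered trajectory is unchanged. After $T_0$, (4) and (5) say that the triggering rule produces exactly the jumps of $\tilde v$. By uniqueness, $\tilde v$ is the event-triggered trajectory on $[0,T]$.

Finally, let $T_0=0$ and let $\tilde g$ be the kernel of $\tilde\Delta$. By Lemma 1, choose a nearby kernel $g'$ from $\mathcal R$ such that $(g'-\tilde g)*\tilde u$ vanishes at every $t_{kl}$. This signal also vanishes at $0$, and its Lipschitz constant is at most $\sup|g'-\tilde g|\,(|\tilde u(0)|+V)$. For $g'$ close enough, (4) remains true, (5) holds with $c/2$, and the gain stays below $\varepsilon$. The same $\tilde v$ is therefore generated. ∎

**Theorem 2.** Let Assumption 1 hold and $\eta,T>0$. As $\Delta$ ranges over $\mathcal R_\eta$, the triples $(x_0,r,v)$ of event-triggered trajectories are dense in those of relaxed trajectories, with $r$ and $v$ measured in $\mathcal L_2[0,T]$.

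Consequently, let $\zeta$ be any linear function of $(x,v)$, let $\gamma\ge0$, and let $b$ be continuous. The bound
$$\|\zeta\|_{2,T}\le\gamma\|r\|_{2,T}+b(x_0)\qquad\text{for all }T\tag{6}$$
holds for all event-triggered trajectories with $\Delta\in\mathcal R_\eta$ if and only if it holds for all relaxed ones. Both statements remain true when $r=0$ is imposed.

*Proof.* Multiply a relaxed triple by $\lambda\in(0,1)$ close to $1$. Then $f_i\le-(1-\lambda^2)\mu e^{-\nu t}$, so the trajectory is strict on $[0,T]$. Keeping $v$ fixed, move $x_0$ slightly to a generic point. Strictness persists. Apply Theorem 1 with $T_0=0$ and $\varepsilon<\eta-\|\Delta\|_\infty$ to obtain density. For fixed $T$, both sides of (6) are continuous in the triple, which gives the equivalence. ∎

**Remark 1.** The constants in (6) are the same for both systems. No analysis of the resets or of the event times can therefore improve the worst-case gain of the relaxation, however small $\eta$ is.

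**Remark 2.** The proof uses the whole $H_\infty$ ball, with no limit on order or bandwidth. It does not cover uncertainties followed by a low-pass filter, dynamic triggers, enforced dwell times, or $\mu=0$.

## IV. Exact Conditions for Robust Consensus

From now on, $r=0$. The next assumption says that the nominal network reaches consensus under continuous communication, and that $u$ and $z$ vanish at consensus.

**Assumption 2.** There are a matrix $P$ of full row rank, a Hurwitz matrix $\bar A$, and matrices $\bar F,\bar H$ with
$$P(A+BC)=\bar AP,\qquad F+GC=\bar FP,\qquad H+JC=\bar HP .$$

For (3), take the rows of $P$ to be an orthonormal basis of $\mathbf 1^\perp$. Stabilization corresponds to $P=I$.

Define the consensus error $\xi=Px$, the total output error $w=v-Cx=d+e$, and $\bar B=PB$. Then
$$\dot\xi=\bar A\xi+\bar Bw,\qquad u=\bar F\xi+Gw,\qquad z=\bar H\xi+Jw .\tag{7}$$
Let $U(s)$ and $Z(s)$ be the stable transfer matrices from $w$ to $u$ and $z$.

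**Definition 2.** The network reaches *robust consensus at level $\eta$* if there is $c$ such that, for all $x_0$ and all $\Delta\in\mathcal R_\eta$, the event-triggered trajectory satisfies
$$\|\xi\|_2+\|w\|_2\le c(1+|x_0|).\tag{8}$$
Its *margin* is the supremum of such levels $\eta>0$, or zero if there are none.

This is the uniform bound delivered by a small-gain argument. It gives $\xi,\dot\xi\in\mathcal L_2$, and hence $\xi(t)\to0$. By Theorem 2, it may equivalently be required of all relaxed trajectories.

### A. Positivity of the Margin

Let $\mathcal E$ be the set of real matrices $E=\operatorname{diag}(E_i)$ with $|E_i|\le1$, where $E_i$ maps the space of $z_i$ to that of $y_i$.

**Theorem 3.** Under Assumptions 1 and 2, the margin is positive if and only if $I-EJ$ is invertible for all $E\in\mathcal E$ and
$$\dot\xi=\big(\bar A+\bar B(I-E(t)J)^{-1}E(t)\bar H\big)\xi\tag{9}$$
is exponentially stable, uniformly over piecewise constant $E(t)\in\mathcal E$.

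*Proof.* *Necessity.* By Theorem 2, a bound (8) holds for all relaxed trajectories with $\Delta=0$.

Suppose $\bar v=EJ\bar v\ne0$, so that $|\bar v_i|\le|J_i\bar v|$. Take $x_0=0$ and $w=e=\bar v\sin\omega t$. On a fixed interval $[0,T]$, we have $z=J\bar v\sin\omega t+O(1/\omega)$. The offset in (2) makes this a relaxed trajectory for large $\omega$. But $\|w\|_{2,T}^2\to|\bar v|^2T/2$, which contradicts (8) for large $T$.

Each solution of (9) gives a relaxed trajectory with $e=Ez$. By homogeneity, (8) yields $\|\xi\|_2\le c|\xi(0)|$. Applying this from time $t$, we find that $W(t)=\int_t^\infty|\xi|^2$ satisfies $W\le-c^2\dot W$. Thus $W$ decays exponentially. The matrices in (9) are uniformly bounded, so $|\xi(t)|^2\le c'W(t)$.

*Sufficiency.* By approximation, the exponential bound extends to measurable $E(t)\in\mathcal E$. Along an event-triggered trajectory we can write $e=E(t)z+\phi$, with $E$ measurable and $|\phi_i|^2\le\mu e^{-\nu t}$. Then
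$$w=(I-EJ)^{-1}(E\bar H\xi+d+\phi).$$
Variation of constants gives
$$\|\xi\|_{2,T}+\|w\|_{2,T}\le c(1+|x_0|+\|d\|_{2,T}).$$
Also $\|d\|_{2,T}\le c'\eta(\|\xi\|_{2,T}+\|w\|_{2,T})$. For $cc'\eta<1$, this proves (8). ∎

**Remark 3.** Stability of (9) is a classical absolute stability problem, for which exact Lyapunov characterizations are known [21]. By Theorem 3 they are also exact for the actual event-triggered network.

### B. Destabilization by a Single Uncertainty

A failure of (8) might be only a failure of uniformity in $\Delta$. We now give a condition under which one fixed uncertainty causes divergence.

We say that $\Delta^0\in\mathcal R$ has a *growing mode* if
$$w=\Delta^0Uw+E(t)Zw\quad\text{on }\mathbb R,\qquad w(t+\Theta)=\lambda w(t),\qquad|\lambda|>1 .\tag{10}$$
Here $w$ is nonzero, piecewise continuous, and possibly complex. The function $E(t)\in\mathcal E$ is piecewise continuous, has period $\Theta>0$, and satisfies $|E(t)|\le\varrho<1$.

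**Theorem 4.** Let Assumptions 1 and 2 hold, and let $\Delta^0$ have a growing mode. Then robust consensus fails at every level $\eta>\|\Delta^0\|_\infty$.

Moreover, for each generic $x_0$ and each $\varepsilon>0$, there is $\Delta\in\mathcal K$ with $\|\Delta-\Delta^0\|_\infty<\varepsilon$ such that $\int_{t-1}^t|w|^2$ is unbounded along the event-triggered trajectory. If
$$\ker\bar B\subset\ker G\cap\ker J,\tag{11}$$
as is the case for (3), then $\Delta$ can be chosen so that $\xi$ is unbounded.

*Proof.* Let $M(t)=\|w\|_{\mathcal L_2[t-1,t]}$. For the last assertion, let $M(t)=|\xi(t)|$ instead.

*Claim.* There is $\varepsilon_0>0$ with the following property. Let $\Delta\in\mathcal W$ satisfy $\|\Delta-\Delta^0\|_\infty<\varepsilon_0$, and let $T_0,R\ge0$. Then the event-triggered trajectory on $[0,T_0)$ has a relaxed continuation that is strict on some $[T_0,T]$, with $T\ge T_0+1$ and $M(T)>R$.

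*Case 1: $\bar v=EJ\bar v\ne0$ for some constant $E\in\varrho\mathcal E$.* Prescribing $e$ determines $v=y+e$ through a linear Volterra equation. Take $e=0$ on $[T_0,T_0+1)$, and $e=R'\bar v/\ell$ on $[T_0+1,T]$, where $T=T_0+1+\ell$.

As $\ell\to0$, the integral of $|e|$ stays bounded, so $x$ and $y$ stay bounded by Gronwall's inequality. During the pulse, $z_i=R'J_i\bar v/\ell+O(1)$. Since $|\bar v_i|\le\varrho|J_i\bar v|$, the continuation is strict for small $\ell$.

The energy of $w$ on $[T-1,T]$ tends to infinity. Also $\xi(T)\to\xi(T_0+1)+R'\bar B\bar v$. Under (11) we have $\bar B\bar v\ne0$, because $J\bar v\ne0$. Taking $R'$ large proves the claim.

*Case 2: $I-EJ$ is invertible for all $E\in\varrho\mathcal E$.* With $E(t)$ from (10), consider
$$\mathcal T_\Delta=I-\Delta U-EZ$$
on the space $\mathcal L_2^a$ of signals on $[0,\infty)$ with finite norm $\|e^{-at}w\|_2$, where $a>0$.

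Let $\chi$ be the state of a minimal realization of $w\mapsto(\Delta^0Uw,Zw)$, with outputs $C_1\chi$ and $C_2\chi+Jw$. The equation $\mathcal T_{\Delta^0}w=\phi$ reads
$$w=(I-EJ)^{-1}\big((C_1+EC_2)\chi+\phi\big).$$
Thus $\chi$ obeys a periodic linear differential equation forced by $\phi$. By (10), $\lambda$ is one of its Floquet multipliers. Choose $a>0$ such that $e^{a\Theta}<|\lambda|$ and no multiplier has modulus $e^{a\Theta}$.

The operator $\mathcal T_{\Delta^0}$ is bounded below. Indeed, $w\in\mathcal L_2^a$ gives $\chi\in\mathcal L_2^a$ with $\chi(0)=0$. The equation for $e^{-at}\chi$ has an exponential dichotomy on $\mathbb R$ [22]. Its only square-integrable solution is therefore given by an exponentially decaying Green's function. Extending $\chi$ and $\phi$ by zero, we bound $\chi$, and then $w$, by $\phi$ in the norm of $\mathcal L_2^a$.

The operator is not onto. By controllability, a forcing supported in $[0,\Theta]$ can steer $\chi(\Theta)$ to a state whose free response is not in $\mathcal L_2^a$.

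Being bounded below and not onto is an open property of bounded operators, by the Neumann series. Also $\|\mathcal T_\Delta-\mathcal T_{\Delta^0}\|\le\|\Delta-\Delta^0\|_\infty\|U\|_\infty$. This determines $\varepsilon_0$.

For $\Delta$ as in the claim, the range of $\mathcal T_\Delta$ is closed and proper. It therefore misses some $\phi\in C_c^\infty(0,\infty)$. The causal solution $w^\phi$ of $\mathcal T_\Delta w=\phi$ is not in $\mathcal L_2^a$, so its energy on unit intervals is unbounded. After a shift by a multiple of $\Theta$, we may assume that $\phi$ is supported after $T_0$.

Under (11), the corresponding $\xi^\phi$ is unbounded too. To see this, write $G=K\bar B$, so that $u=\bar F\xi+K(\dot\xi-\bar A\xi)$. If $\xi^\phi$ were bounded, integration by parts and $g,\dot g\in\mathcal L_1$ would bound $d=g*u$. Then $w^\phi=(I-EJ)^{-1}(d+E\bar H\xi^\phi+\phi)$ would be bounded, a contradiction.

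Now continue the given trajectory by $e=Ez+\epsilon\phi$ for $t\ge T_0$. This is a uniquely solvable linear Volterra equation, and
$$|e_i|^2\le|z_i|^2+\epsilon^2|\phi_i|^2/(1-\varrho^2).$$
For $\epsilon=0$ and for small $\epsilon>0$, the continuation is thus strict on every $[T_0,T]$. These two continuations differ by $\epsilon(w^\phi,\xi^\phi)$, so $M$ is unbounded along at least one of them. The claim follows.

Applying the claim to $\Delta^0$ with $T_0=0$, and then Theorem 2, shows that (8) fails.

For the remaining assertions, we use a gliding hump construction starting from $\Delta^0$ and $T_0=0$. Given $\Delta^n$ and $T_n$, the claim and Theorem 1 provide $T_{n+1}\ge T_n+1$ and $\Delta^{n+1}=\Delta^n+\tilde\Delta^n\in\mathcal W$ such that:

- the event-triggered trajectory for $\Delta^{n+1}$ has $M(T_{n+1})>n$;
- the kernel of $\tilde\Delta^n$ belongs to $C_c^\infty(T_n,\infty)$;
- $\|\tilde\Delta^n\|_\infty<2^{-n-1}\min\{\varepsilon,\varepsilon_0\}$.

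The sum $\Delta=\Delta^0+\sum_n\tilde\Delta^n$ converges in norm. Its kernel is a locally finite sum of smooth functions, so $\Delta\in\mathcal K$. By causality, later terms do not alter the trajectory on $[0,T_{n+1}]$. Hence $M(T_{n+1})>n$ for every $n$. ∎

**Remark 4.** The destabilizing uncertainty is LTI, starts at rest, and causes no Zeno behavior. It may depend on $x_0$, and we do not claim that it is rational.

## V. Exactness of the Frequency-Domain Test

### A. Isotropic Agents

Let $\gamma^*(\eta)$ be the infimum of the numbers $\gamma>0$ with the following property. There are constants $\tau_i>0$ and, for each $\omega\in[0,\infty]$, numbers $\vartheta_i(\omega)\ge0$, such that
$$\sum_i\tau_i\big(|Z_i(j\omega)w|^2-\gamma^2|e_i|^2\big)+\sum_i\vartheta_i(\omega)\big(\eta^2|U_i(j\omega)w|^2-\gamma^2|d_i|^2\big)<0\tag{12}$$
for all complex $(d,e)\ne0$, where $w=d+e$. This is the scaled small-gain test with constant scalings for the samplers and frequency-dependent scalings for the uncertainties; compare [12].

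The *$p$-fold network* is obtained by replacing every matrix in (1) by its Kronecker product with $I_p$. Each agent keeps a single trigger (2) and a full uncertainty block. For (3), this describes integrators moving in $\mathbb R^p$. Assumptions 1 and 2 and condition (11) are inherited.

**Theorem 5.** Let Assumptions 1 and 2 hold and $\eta>0$.

(a) If $\gamma^*(\eta)<1$, the $p$-fold network reaches robust consensus at level $\eta$ for every $p\ge1$. In fact, (8) holds for all $\Delta\in\mathcal K$ with $\|\Delta\|_\infty\le\eta$.

(b) If $\gamma^*(\eta)>1$ and $p\ge2N\lfloor\sqrt{2N+1}\rfloor$, robust consensus at level $\eta$ fails. For every generic $x_0$, a single $\Delta\in\mathcal K$ with $\|\Delta\|_\infty<\eta$ causes the divergence described in Theorem 4.

Part (a) is the standard argument. In (b), the separation step follows the S-procedure results [10]–[12], and passing to copies of a system is an idea from [23]. Theorem 4 carries the resulting instability over to the actual sampler.

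*Proof.* (a) By compactness of $[0,\infty]$, the scalings can be chosen so that, for $\gamma=1$, the left side of (12) is at most $-\epsilon(|d|^2+|e|^2)$ with a uniform $\epsilon>0$. The same inequality holds for the $p$-fold network.

Let $D$ multiply block $i$ by $\sqrt{\tau_i}$. For $d=\Delta Uw$ and $e=(I-\Delta U)w$, the second sum in (12) is nonnegative. Hence, at almost every frequency,
$$|DZw|^2+\epsilon(|d|^2+|e|^2)\le|De|^2 .$$
This bounds $(I-\Delta U)^{-1}$ on the imaginary axis, uniformly in $\Delta$. Apply it to $\kappa\Delta$, and increase $\kappa$ from $0$ to $1$ in small fixed steps. The Neumann series shows that the inverse is stable, with the same bound.

The inequality also gives $\|DZ(I-\Delta U)^{-1}D^{-1}\|_\infty\le q<1$, uniformly in $\Delta$. The free responses of (7) have norm $O(|x_0|)$. So (2) yields
$$\|De\|_{2,T}\le\|Dz\|_{2,T}+c\le q\|De\|_{2,T}+c'(1+|x_0|),$$
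and (8) follows.

(b) By Theorem 4, it suffices to find $\Delta^0\in\mathcal R_\eta$ with a growing mode. Fix $\gamma\in(1,\gamma^*(\eta))$. Let $\Psi_i(\omega)$ and $\Phi_i(\omega)$ be the Hermitian matrices of the forms multiplying $\tau_i$ and $\vartheta_i$ in (12). Define
$$\mathcal X=\{(\omega,X):X\succeq0,\ \operatorname{tr}X=1,\ \operatorname{tr}\Phi_i(\omega)X\ge0\text{ for all }i\}.$$
This set is compact, and it is nonempty because one can take $d=0$. Let $\mathcal C\subset\mathbb R^N$ be the convex hull of the vectors $(\operatorname{tr}\Psi_i(\omega)X)_i$ over $\mathcal X$.

Suppose $\mathcal C$ misses the nonnegative orthant. Separation and compactness give $\tau_i>0$ with $\sum_i\tau_i\operatorname{tr}\Psi_iX<0$ on $\mathcal X$. For each $\omega$, the compact convex set
$$\Big\{\Big(\sum_i\tau_i\operatorname{tr}\Psi_iX,\ \operatorname{tr}\Phi_1X,\dots,\operatorname{tr}\Phi_NX\Big):X\succeq0,\ \operatorname{tr}X=1\Big\}$$
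then misses the nonnegative orthant as well. Separating it by a positive vector gives (12), contrary to $\gamma<\gamma^*(\eta)$.

Thus $\mathcal C$ meets the orthant. Moving in the direction $\mathbf 1$, we find a boundary point of $\mathcal C$ in the orthant. By Carathéodory's theorem in a supporting hyperplane, this point is a convex combination of the images of at most $N$ pairs $(\omega_k,X_k)$. Apply Lemma 5 to each $X_k$, preserving its trace and its pairings with all $\Psi_i(\omega_k),\Phi_i(\omega_k)$. Its rank becomes at most $\lfloor\sqrt{2N+1}\rfloor$.

Absorb the convex weights and factor each $X_k$ into rank-one terms. This gives at most $p/2$ vectors $(d^{kl},e^{kl})$, not all zero. Assign to each pair $(k,l)$ its own coordinate plane of $\mathbb R^p$, and let $b_{kl}\in\mathbb C^p$ be the vector $(1,-j)$ in that plane. Put
$$d^k=\sum_ld^{kl}\otimes b_{kl},\qquad e^k=\sum_le^{kl}\otimes b_{kl},\qquad w^k=d^k+e^k .$$
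In the $p$-fold network, with $s_k=j\omega_k$, we have for all $i$ and $k$
$$\gamma|d_i^k|\le\eta|U_i(s_k)w^k|,\qquad\gamma^2\sum_k|e_i^k|^2\le\sum_k|Z_i(s_k)w^k|^2 .\tag{13}$$
In particular, the $w^k$ are not all zero.

Decrease $\gamma$ slightly, keeping $\gamma>1$. Each inequality in (13) is now strict or has left side zero. We may therefore move the $\omega_k$ to distinct positive rational numbers, and (13) remains true with $s_k=a+j\omega_k$ for all small $a>0$.

By (13), there are matrices $W_{ik}$ with $|W_{ik}|\le\eta/\gamma$ and $W_{ik}U_i(s_k)w^k=d_i^k$. Adjoin the conjugate data with indices $-k$, and put
$$\varphi_k(s)=\frac{\sqrt a}{s+\sqrt a-j\omega_k}.$$
As $a\to0$, the matrix $[\varphi_k(s_l)]$ tends to the identity, and $\sup_\omega\sum_k|\varphi_k(j\omega)|\to1$. For small $a$ there is thus a unique $\Delta_i^0=\sum_kY_{ik}\varphi_k$ with $\Delta_i^0(s_k)=W_{ik}$. It is real by conjugate symmetry, and its norm is at most $(1+o(1))\eta/\gamma<\eta$.

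Finally, sum over positive $k$ to define
$$w(t)=\operatorname{Re}\sum_kw^ke^{s_kt},\qquad e=w-\Delta^0Uw,\qquad z=Zw .$$
Different terms rotate in orthogonal coordinate planes, so
$$|e_i(t)|^2=\tfrac12e^{2at}\sum_k|e_i^k|^2,\qquad|z_i(t)|^2=\tfrac12e^{2at}\sum_k|Z_i(s_k)w^k|^2 .$$
Put $E_i=e_iz_i^T/|z_i|^2$, or $E_i=0$ if $z_i\equiv0$. Then $E$ is smooth and periodic, $|E|\le1/\gamma$, and $e=Ez$. This is a growing mode. ∎

**Remark 5.** For a single trigger, $p=2$ is enough. We do not claim that the bound on $p$ is optimal for $N>1$. The case $\gamma^*(\eta)=1$ is not decided by Theorem 5.

### B. Scalar Integrators

For the scalar network of [1], Theorem 3 is still exact. Unless $\mathrm P=\mathrm{NP}$, no exact test can be efficient. The reduction below is related to hardness results for robust nonsingularity [24] and for eigenvalue bounds on cuts [25].

**Theorem 6.** For the network (3) with scalar agents and rational data, deciding whether the margin is positive is co-NP-hard.

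*Proof.* Given an integer vector of length $N\ge3$, it is NP-complete to decide whether some vector in $\{-1,1\}^N$ is orthogonal both to it and to $\mathbf 1$. This is the partition problem with equal cardinalities [26]. Project the given vector onto $\mathbf 1^\perp$ and scale it to a rational $b$ with $|b|<1$. Take
$$L=NI-\mathbf 1\mathbf 1^T-bb^T,\qquad\alpha=\frac1{2N},\qquad\beta=1 .$$
This is the Laplacian of a complete graph with weights $1+b_ib_j>0$, and Assumptions 1 and 2 hold. Its largest eigenvalue is $N$, with eigenspace $\{\mathbf 1,b\}^\perp$. For $v$ in that eigenspace, expanding the squares gives
$$|J_iv|^2=v_i^2-\alpha(Lv^{\circ2})_i,\tag{14}$$
where $v^{\circ2}$ is the entrywise square.

If a partition exists, its sign vector satisfies $|J_iv|=|v_i|$ for all $i$. Then $v=EJv$ for some $E\in\mathcal E$, and the margin is zero by Theorem 3.

Suppose no partition exists. Since $|Jv|^2=v^TLv/N$, every $v$ satisfies
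$$\sum_i|J_iv|\,|(Lv)_i|\le|Jv|\,|Lv|\le v^TLv .$$
Equality for a nonzero $v\perp\mathbf 1$ would force $Lv=Nv$ and $|J_iv|=|v_i|$ for all $i$. By (14), $v^{\circ2}$ would be constant, which would give a partition. Compactness therefore yields $\kappa<1$ with
$$\sum_i|J_iv|\,|(Lv)_i|\le\kappa\,v^TLv\quad\text{for all }v.\tag{15}$$

If $v=x+EJv$ with $E\in\mathcal E$, it follows that $x^TLv\ge(1-\kappa)v^TLv$. For $x=0$ this gives $Jv=0$ and then $v=0$, so $I-EJ$ is invertible. Along (9),
$$\frac d{dt}|\xi|^2=-2x^TLv\le-2(1-\kappa)v^TLv,\qquad|\xi|\le|Pv|+|Jv|\le c(v^TLv)^{1/2}.$$
Hence (9) is uniformly exponentially stable, and the margin is positive. ∎

## VI. Illustrative Examples

**Example 1 (a convergent loop with zero margin).** Consider
$$\dot x=x+u,\qquad u=-kv,\qquad y=x+\Delta u,\qquad z=\sigma v,$$
with $k>1$ and $0<\sigma<1$.

Let $\Delta=0$. After an event with $v=0$, the state stays at zero. After an event with $v\ne0$, it moves monotonically in the direction of $-v$ until the next event. The new held value satisfies
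$$|v^+|\le(1-\sigma)|v|+(\mu e^{-\nu t})^{1/2}.$$
Thus $v$ and $x$ tend to zero from every initial state.

However, (9) reads $\dot\xi=(1-k/(1-\sigma E))\xi$ with $|E|\le1$. By Theorem 3, the margin is positive exactly when $k>1+\sigma$. For $1<k<1+\sigma$, a constant $E$ near $-1$ gives a growing mode for $\Delta^0=0$. By Theorem 4, for each $x_0\neq0$ there are LTI uncertainties of arbitrarily small gain that make $x$ unbounded. The same loop with continuous feedback has a positive margin.

**Example 2 (dependence on dimension).** Take (3) on the unweighted triangle with $\beta=1$. At $\alpha=1/6$, this is the case $N=3$, $b=0$ of Theorem 6, and no partition exists. Inequality (15) persists, with some $\kappa<1$, for $\alpha$ slightly above $1/6$. Three agents on a line then have a positive margin.

For three agents in the plane, take unit vectors $v_i$ at mutual angles of $120^\circ$. Then $|J_iv|^2=6\alpha>|v_i|^2$, so some $I-EJ$ is singular and the margin is zero. Taking $\omega=\infty$, $d=0$, and the cube roots of unity as the entries of $e$ in (12) also gives $\gamma^*(\eta)\ge\sqrt{6\alpha}>1$ for every $\eta$. Theorem 5(b) therefore cannot be extended to $p=1$.

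## VII. Conclusion

For linear networks with zero-order holds, static thresholds satisfying Assumption 1, and unfiltered additive $H_\infty$ uncertainty, the triggering inequalities alone determine the uniform robustness margin and the worst-case $\mathcal L_2$ performance. Under nominal consensus, this gives an exact criterion for a positive margin. It also gives a converse small-gain theorem for isotropic agents of sufficiently high dimension. Two questions remain open: whether the single destabilizing uncertainty can always be rational, and how much margin is recovered when the uncertainty is band-limited.

## References

[1] S. Zhang, Y. Lv, and Z. Li, "An operator-theoretic approach to robust event-triggered control of network systems with frequency-domain uncertainties," arXiv:2203.02363, 2022.

[2] S. Zhang and Z. Li, "Robust event-based control: Bridge time-domain triggering and frequency-domain uncertainties," arXiv:2203.02342, 2022.

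[3] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[4] C. Nowzari and J. Cortés, "Distributed event-triggered coordination for average consensus on weight-balanced digraphs," *Automatica*, vol. 68, 2016.

[5] C. Nowzari, E. Garcia, and J. Cortés, "Event-triggered communication and control of networked systems for multi-agent consensus," *Automatica*, vol. 105, 2019.

[6] K. Zhou and J. C. Doyle, *Essentials of Robust Control*. Prentice Hall, 1998.

[7] H. L. Trentelman, K. Takaba, and N. Monshizadeh, "Robust synchronization of uncertain linear multi-agent systems," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[8] T. Liu and Z.-P. Jiang, "A small-gain approach to robust event-triggered control of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[9] V. H. P. Rodrigues, T. R. Oliveira, M. Krstic, and Z.-P. Jiang, "Small-gain analysis of robust event-triggered extremum seeking for scalar maps," arXiv:2611.25161, 2026.

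[10] J. S. Shamma, "Robust stability with time-varying structured uncertainty," *IEEE Trans. Autom. Control*, vol. 39, 1994.

[11] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Syst. Estim. Control*, vol. 3, 1993.

[12] F. Paganini, "Robust stability under mixed time-varying, time-invariant and parametric uncertainty," *Automatica*, vol. 32, 1996.

[13] G. Dullerud and K. Glover, "Robust stabilization of sampled-data systems to structured LTI perturbations," *IEEE Trans. Autom. Control*, vol. 38, 1993.

[14] T. Hagiwara and M. Araki, "Robust stability of sampled-data systems under possibly unstable additive/multiplicative perturbations," *IEEE Trans. Autom. Control*, vol. 43, 1998.

[15] R. G. Sanfelice, R. Goebel, and A. R. Teel, "Generalized solutions to hybrid dynamical systems," *ESAIM Control Optim. Calc. Var.*, vol. 14, 2008.

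[16] D. P. Borgers and W. P. M. H. Heemels, "Event-separation properties of event-triggered control systems," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[17] H. Yamabe, "On an extension of the Helly's theorem," *Osaka Math. J.*, vol. 2, 1950.

[18] V. Lebedev, "The Bohr–Pál theorem and the Sobolev space $W_2^{1/2}$," *Studia Math.*, vol. 231, 2015.

[19] J. E. Hutchinson, "Fractals and self similarity," *Indiana Univ. Math. J.*, vol. 30, 1981.

[20] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," *Math. Oper. Res.*, vol. 23, 1998.

[21] A. P. Molchanov and Ye. S. Pyatnitskiy, "Criteria of asymptotic stability of differential and difference inclusions encountered in control theory," *Syst. Control Lett.*, vol. 13, 1989.

[22] W. A. Coppel, *Dichotomies in Stability Theory*. Springer, 1978.

[23] H. Bercovici, C. Foias, and A. Tannenbaum, "Structured interpolation theory," *Oper. Theory Adv. Appl.*, vol. 47, 1990.

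[24] S. Poljak and J. Rohn, "Checking robust nonsingularity is NP-hard," *Math. Control Signals Syst.*, vol. 6, 1993.

[25] C. Delorme and S. Poljak, "Combinatorial properties and the complexity of a max-cut approximation," *European J. Combin.*, vol. 14, 1993.

[26] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979, problem SP12.
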